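# Repeated Unions Are Hard to Score and Hard to Fit, Unless Lattice Problems Are Easy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Correlated Repeated Unions (CRU) model of Benson, Kumar, and Tomkins assembles the next set in a sequence from random pieces of earlier sets. They compute the likelihood of a set with $r$ repeated elements by summing over at least $r!$ ordered partitions, and they fit recency weights through this likelihood. We ask how far these two steps can be improved as $r$ grows.

We reduce the factor $r!$ to $2^r$ and then prove two lower bounds. Both hold for every fixed rational correlation probability $p\in(0,1)$, for worst-case histories, and for *data drawn from the model itself*. Both assume that the shortest vector length of a worst-case $n$-dimensional lattice cannot be approximated within a factor $n^2$ in randomized polynomial time. First, no polynomial-time algorithm approximates the likelihood of a typical set within a factor $2^{r^{1-\varepsilon}}$, even with known, uniform weights. Second, no polynomial-time algorithm can tell whether the weights are uniform on the last $L$ sets or on the last $2L$, even when a constant number of samples settles the question statistically.

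## 1 INTRODUCTION

Email recipients, coauthors, and tags come in groups, and new groups are often put together from parts of old ones. Benson, Kumar, and Tomkins [3] model this behavior with a short sampling rule. Choose an earlier set according to recency weights, keep each of its elements with probability $p$, and continue until $r$ distinct elements have been collected. They show how to compute the resulting likelihood, use it to fit the weights, and report mean per-set likelihood as their measure of success.

Their datasets are filtered to sets of size at most five, where enumerating ordered partitions is cheap. Mailing lists and shopping carts can be far larger. We therefore ask whether better algorithms could remove the size limit.

Hardness for a contrived target set would be a weak answer, since the model might never produce that set. We consider instead the case in which the model is exactly right. The history is arbitrary, the next set is sampled from the model, and approximate answers are accepted. Let $N$ be the total size of the history. We obtain three results, the last two under the lattice assumption above.

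**An improved algorithm.** The likelihood can be evaluated in $2^r\operatorname{poly}(N)$ arithmetic operations (Theorem 2.1).

**Scoring is hard.** With uniform weights, neither the log-likelihood of a typical sample nor its expectation can be estimated within $r^{1-\varepsilon}$ in polynomial time (Theorem 4.3). The expectation always lies in $[-r\log N,0]$, and our instances have $N=\operatorname{poly}(r)$. The exponent $1-\varepsilon$ is therefore essentially optimal.

**Fitting is hard.** No polynomial-time algorithm can choose between two given, statistically distant, flat memory windows. Nor can one always output weights that approximately reproduce the data distribution (Theorem 5.3). If the lattice problem has no $2^{O(\sqrt n)}$-time algorithm, both statements hold for sets of size $\operatorname{polylog}(N)$. For $r=O(\log N)$, choosing between the windows takes polynomial time.

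A union has no cancellation, so it is not obvious that it can express a lattice problem. We use the fraction of a group of elements that has been collected to record how often the group was drawn. The output then reveals integer linear combinations of hidden Poisson counts, and deciding what these combinations disclose is a lattice problem.

## 2 THE MODEL AND ITS LIKELIHOOD

### 2.1 Formal setup

Fix a rational $p\in(0,1)$ and put $q=1-p$. Logarithms are base two. A *history* is a list of nonempty sets $S_1,S_2,\ldots$, and $N=\sum_i|S_i|$. The recency weights assign a probability $\omega_i$ to each $S_i$. We assume that the sets of positive weight cover at least $r$ elements.

A *draw* selects $S_i$ with probability $\omega_i$ and retains each of its elements independently with probability $p$. The sampler of [3] accumulates retained elements until it has $r$ of them. If the final draw brings too many new elements, a uniformly random subset of the required size is used. We write $P$ for the law of the output $R$.

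For a history of length $2L$, let $P_L$ and $P_{2L}$ be the laws given by uniform weights on the last $L$ sets and on all $2L$ sets. In *window selection*, we receive the history, $r$, and independent samples from one of these laws. We are promised that their total variation distance is at least $0.4$, and we must name the source with probability at least $2/3$.

### 2.2 Evaluating the likelihood in $2^r$ steps

**Theorem 2.1.** *For any weights and any set $R$ of size $r$, the likelihood $P(R)$ can be computed in $2^r\operatorname{poly}(N)$ arithmetic operations. Window selection can be solved with $O(1)$ samples in time $2^{O(r)}\operatorname{poly}(N)$.*

*Proof.* Let $A_t$ be the union of the first $t$ draws, without truncation. For $V\subsetneq R$,

$$G(V):=\sum_{t\ge0}\Pr(A_t\subseteq V)=\Big(1-\sum_i\omega_iq^{|S_i\setminus V|}\Big)^{-1}.$$

By Möbius inversion, the expected number of $t$ with $A_t=A$ is $g(A)=\sum_{V\subseteq A}(-1)^{|A\setminus V|}G(V)$. Put $s=r-|A|$ and $o_i=|S_i\setminus R|$. From $A\subsetneq R$, the next draw finishes at $R$ with probability

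$$f(A)=\sum_{i:\,R\setminus A\subseteq S_i}\omega_ip^s\sum_{j=0}^{o_i}\binom{o_i}{j}p^jq^{o_i-j}\binom{s+j}{s}^{-1}.$$

The last factor is the truncation probability computed in [3]. Thus $P(R)=\sum_{A\subsetneq R}g(A)f(A)$, and the fast Möbius transform gives all $g(A)$ in $O(r2^r)$ operations.

For window selection, exact arithmetic decides whether $P_L(R)>P_{2L}(R)$ in time $2^{O(r)}\operatorname{poly}(N)$. The probabilities of this event under the two laws differ by at least $0.4$. Estimate both by simulation and compare them with the observed frequency. □

## 3 ENCODING A LATTICE IN A SEQUENCE OF SETS

### 3.1 Lattices and count models

An instance of $\mathrm{GapSVP}_{n^2}$ is a nonsingular matrix $M\in\mathbb Z^{n\times n}$ and an integer $d\ge1$. It is a YES instance if $\|Mx\|_2\le d$ for some nonzero $x\in\mathbb Z^n$. It is a NO instance if $\|Mx\|_2>n^2d$ for all such $x$. We fix an arbitrary polynomial in $n$ bounding the input length. Constants may depend on this polynomial and on $p$, and $n$ is sufficiently large.

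Let $b$ be the denominator of $q$, and set

$$C=\lceil\log n\rceil,\qquad h=\lceil\sqrt C\rceil,\qquad \delta=7/\sqrt h,\qquad \gamma=b^{-(C+1)}.$$

Then $\delta\to0$ and $1/\gamma=\operatorname{poly}(n)$. The numbers $1-q^c$ for $0\le c\le C+1$ are distinct multiples of $\gamma$. We call a time $t$ *typical* if $1/2\le t\le3/(2p)$.

A *count model* has finitely many coordinates, each labeled *narrow* or *wide*. It also has a list of *generators*. A generator $g$ is a nonzero 0/1 vector with at most three wide coordinates in its support, and it has a rate $\lambda_g$. The state at time $t$ is

$$X(t)=\sum_g\nu_g(t)\,g,$$

where the $\nu_g$ are independent Poisson processes of rates $\lambda_g$. We identify each coordinate with its unit vector.

### 3.2 A count model for a lattice

The following gadget hides an increment to one coordinate if the lattice has a short vector. Otherwise it exposes the parity of the increment.

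**Lemma 3.1.** *Given $(M,d)$ and $\iota\in[n]$, we can construct in polynomial time a count model with integer rates of total $\Lambda=\operatorname{poly}(n)$. It has one narrow coordinate, the port $\rho$, which is incremented at rate $h$. There is an efficiently testable condition on the wide coordinates, called being guarded, such that:*

*(a) For typical $t$, the vector $X(t)$ is guarded with probability $1-\exp(-\Omega(n))$.*

*(b) In a YES instance, for some $\iota$ and all $t\ge1/2$, the laws of $X(t)$ and $X(t)+\rho$ are within $\ell_1$ distance $\delta$.*

*(c) In a NO instance, for every $\iota$, suppose that $\sum_g\nu_gg+Z\rho=\sum_g\nu'_gg+Z'\rho$ is guarded and all coefficients are nonnegative integers. Then $Z\equiv Z'\pmod2$.*

*Proof.* Choose $m$ with $d<2^m\le2d$. Consider the following homogeneous equations in integer unknowns $x_{ij}$ and $y_{ij}$:

$$(Mx)_i=\sum_{j=1}^m2^{m-j}y_{ij}\quad(i\in[n]),\qquad\text{where }x_i:=\sum_{j=0}^{\ell}2^jx_{ij}.\tag{1}$$

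By Cramer's rule, we can choose $\ell=\operatorname{poly}(n)$ so that $\|Mx\|_2\le d$ implies $|x_i|<2^\ell$. If $Mx$ is a shortest vector, some $x_\iota$ is odd, and we may take it to be positive. So in a YES instance, signed binary digits give a solution in $\{-1,0,1\}$ with $x_{\iota0}=1$.

*Small coefficients.* In each equation $\sum_va_vz_v=0$, write $a_v=\sum_{s=0}^S2^sa_{vs}$ with $a_{vs}\in\{-1,0,1\}$. Replace the equation by

$$\sum_va_{vs}z_v+c_{s-1}-2c_s=0\qquad(0\le s\le S),$$

with new unknown carries and $c_{-1}=c_S=0$. Multiplying by $2^s$ and summing recovers the original equation. Conversely, an original solution determines integer carries. If all $|z_v|\le1$, the carries are bounded by the number of original unknowns.

*Sparse, nonnegative columns.* Replace each unknown $v$ by a chain $v^1,v^2,\ldots$ of polynomial length, with equations $v^s+v^{s+1}=0$. Thus $v^s=(-1)^{s-1}v^1$. In the earlier equations, replace each term $\pm v$ or $-2v$ by one or two chain members of the appropriate sign. Use only members with $s\ge3$, each at most once.

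Every unknown now occurs in at most three equations, always with coefficient one. Let $V=\operatorname{poly}(n)$ bound both the number of unknowns and the entries of the YES solution.

*The count model.* Each equation is a wide coordinate. Each unknown gives a generator supported on the equations that contain it. The generator of $x^1_{\iota0}$ also contains $\rho$. The rates are as follows.

| Unknown | Rate |
|---|---|
| $x^1_{\iota0}$ | $h$ |
| $y^1_{ij}$ and $y^2_{ij}$ | $nhj^2$ |
| all others | $hV^3$ |

A vector is *guarded* if, for all $i,j$, its coordinate for the equation $y^1_{ij}+y^2_{ij}=0$ is at most $4nhj^2/p$. At typical times this coordinate is Poisson with mean at most $3nhj^2/p$. Chernoff's bound gives (a).

For (b), the YES solution $z$ satisfies $\sum_gz_gg=\rho$ and

$$\sum_g\frac{z_g^2}{\lambda_g}\le\frac1h+\frac2h\sum_{j\ge1}\frac1{j^2}+\frac1h\le\frac6h.$$

If $\pi$ is the Poisson law with mean $\lambda$, then

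$$\big\|\sqrt\pi-\sqrt{\pi(\cdot-1)}\big\|_2^2=\sum_j\pi(j)\big(1-\sqrt{j/\lambda}\big)^2\le\sum_j\pi(j)(1-j/\lambda)^2=1/\lambda.$$

By the triangle inequality, a shift by an integer $s$ gives at most $s^2/\lambda$. This squared Hellinger distance is subadditive over products, and $\|Q-Q'\|_1\le2\|\sqrt Q-\sqrt{Q'}\|_2$. Hence $\nu(t)$ and $\nu(t)+z$ have laws within $\ell_1$ distance $2\sqrt{12/h}\le\delta$. Applying the map $\nu\mapsto\sum_g\nu_gg$ proves (b).

For (c), the difference $\nu-\nu'$ solves all the equations. It therefore gives a solution of (1) with $x_{\iota0}=Z'-Z$. Guardedness and nonnegativity imply $|y_{ij}|\le4nhj^2/p$. Since $\sum_jj^22^{-j}=6$,

$$\|Mx\|_2\le48n^{3/2}hd/p<n^2d.$$

Thus $x=0$, and $x_{\iota0}=-\sum_{j\ge1}2^jx_{\iota j}$ is even. □

### 3.3 From counts to sets

Fix an integer $k$ with $C\le k\le n$. Our count models consist of $K=\operatorname{poly}(n)$ disjoint copies of the gadget, at most $K$ further narrow coordinates called *tags*, and some extra generators. The extra generators involve only ports and tags. Their rates are multiples of $2^{-k}$, and together they increment each coordinate at rate at most $h$.

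We represent such a model using disjoint *groups* of elements, of two kinds.

* A *bundle* has $F=n^8/\gamma^2$ elements. Each narrow coordinate owns one bundle, and each wide coordinate owns $B=n^2\Lambda^2$ bundles. Let $u$ be the total number of bundle elements.
* A *block* has $F'=4u/\gamma$ elements. There are $J=2^kn^5$ blocks. They form a *clock* that controls when the sampler stops.

The output size is $r=n^2F'+2u$.

For a generator $g$ with $j$ wide coordinates, there are $B^j$ ways to choose one bundle from each of its coordinates. List the union of each such choice $\lambda_gJB^{3-j}$ times. List each block $n^2B^3$ times. This list is our history. Its total size is $2^k\operatorname{poly}(n)$, and all its sets are smaller than $r=\operatorname{poly}(n)$.

Under uniform weights, let draws arrive in continuous time at rate $n^2+\sum_g\lambda_g$. Clock draws then arrive at rate $n^2$, and draws of generator $g$ arrive independently at rate $\lambda_g$. Bundles within coordinates are chosen uniformly and independently.

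A draw *offers* each group that it contains. After $c$ untruncated offers, each element of a group has been collected independently with probability $1-q^c$. Consequently, ignoring stopping, **the bundle contents at time $t$ are obtained from $X(t)$ by a random map that does not depend on the rates.**

Sample in advance the coins for the first $C+1$ offers of every group. Call these coins *regular* if, for every group and every $c\le C+1$, the fraction collected after $c$ offers is within $\gamma/n^3$ of $1-q^c$. By Hoeffding's inequality, each condition fails with probability at most $2\exp(-2n^2)$. So the coins are regular with probability at least $1-\exp(-n^2)$.

Let $\Phi=\sum_{j=1}^J(1-q^{c_j})$, where $c_j$ counts the offers of block $j$. Let $\tau$ be the first time at which $\Phi>n^2$. The clock is *good* if $1/2\le\tau\le n$ and, through time $\tau$, each block has at most $C$ offers, all meeting the regularity tolerance. This event depends on the clock alone.

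**Lemma 3.2.** *Under uniform weights, the clock is good with probability at least $1-2^{1-kC}$, and $\tau$ is typical with probability $1-O(1/n)$. If the clock is good, the sampler stops exactly at $\tau$, after $O(n^2\log n)$ clock draws.*

*Proof.* Put $D=C(\lfloor n^2/p\rfloor+1)$. The probability that some block occurs more than $C$ times in the first $D$ clock draws is at most

$$D^{C+1}J^{-C}\le(D^2/J)^C\le2^{-kC}.$$

Each offered block contributes at least $p$ to $\Phi$. So, if no block occurs more than $C$ times, $\tau$ is reached within $D$ clock draws. At least $n^2$ clock draws are needed. Poisson tail bounds now give $1/2\le\tau\le n$, apart from a further probability $\exp(-\Omega(n^2))$. Together with regularity, this proves the first claim.

With probability $1-O(1/n)$, the first $\lfloor n^2/p\rfloor+1$ clock draws are distinct and arrive by time $3/(2p)$. This proves the second claim.

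Now suppose that the clock is good. Through time $\tau$, at most $n^2/p+1$ blocks have been offered. The untruncated number of collected clock elements thus differs from $\Phi F'$ by at most $(n^2/p+1)\gamma F'/n^3<u$. Also, $\Phi$ is a multiple of $\gamma$, and $\gamma F'=4u$. Therefore

$$\text{the clock holds fewer than }r-u\text{ elements before }\tau,\text{ and more than }r\text{ at }\tau.\tag{2}$$

The bundles hold at most $u$ elements, so the sampler stops at $\tau$. □

To *read* a bundle, take the $c\in\{0,\ldots,C\}$ for which $1-q^c$ is nearest to its collected fraction. To read a coordinate, add the readings of its bundles. With regular coins, reading is correct for bundles with at most $C$ offers, all untruncated. An output is *legible* if it contains at most a fraction $1-q^C+\gamma/2$ of each group.

**Lemma 3.3.** *(a) Fix a gadget copy, a tag, and a typical time, and ignore stopping. Under uniform weights, with probability $1-O(n^{-2})$, the copy is guarded and no bundle of the copy or tag has more than $C$ offers.*

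*(b) Under arbitrary weights on the listed sets, suppose that the coins are regular and the output is legible. Then the last draw is a clock draw, and reading the output gives the sum of the generators drawn. The number of draws is at most $CN+1$.*

*Proof.* (a) Guardedness follows from Lemma 3.1(a). The expected number of pairs of draws sharing a wide bundle in the copy is $O(\Lambda^2/B)=O(n^{-2})$. A port or tag has a Poisson number of offers with mean $O(h)$. This exceeds $C$ with probability at most $(O(h)/C)^C=n^{-\omega(1)}$.

(b) A group with $C+1$ untruncated offers would make the output illegible. So every group has at most $C$ offers before the last draw, which bounds the number of draws.

The calculation behind (2) applies to these earlier draws. They cannot have made $\Phi$ exceed $n^2$, since the sampler would have stopped. The clock therefore holds fewer than $r-u$ elements before the last draw, and only a clock draw can finish the set. All bundle offers are thus untruncated and are read correctly. □

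## 4 HARDNESS OF EVALUATING LIKELIHOOD

Take $k=C$ and $K=n^a$, where the constant $a$ will be chosen later. Give copy $i$, with port $\rho_i$, its own tag $\theta_i$. We compare two count models.

* The *tied* model has the extra generator $\rho_i+\theta_i$, at rate one, for each $i$.
* The *free* model has the extra generators $\rho_i$ and $\theta_i$, each at rate one, for each $i$.

Their histories have the same groups, the same $r$, and the same clock law. Both use uniform weights.

Let $\pi_t$ be the law at time $t$ of the bundle contents of one copy and its tag. The two parts have the same marginals in both models, and they are independent in the free model. Hence

$$I_t:=H(\pi_t^{\rm free})-H(\pi_t^{\rm tied})$$

is the mutual information between the two parts in the tied model.

**Lemma 4.1.** *Uniformly over typical $t$, we have $I_t=o(1)$ in a YES instance, for the index $\iota$ of Lemma 3.1(b). In a NO instance, $I_t\ge1/2$ for every $\iota$. In either case, $I_t=O(\log n)$ for all $t\le n$.*

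*Proof.* Let $Z\sim\mathrm{Poisson}(t)$ count the draws of the tied generator, and let $X$ be the gadget's own count vector. By data processing, $I_t\le I(Z;X+Z\rho)\le H(Z)$. A nonnegative integer variable of mean $s$ has entropy at most $\log(e(1+s))$, which gives the last claim.

In the YES case, conditionally on $Z$, couple $X+Z\rho$ optimally with a vector $X^\circ$ having the law of $X$. Then $X^\circ$ is independent of $Z$. The indicator $A$ that the two vectors differ has mean $\eta\le t\delta/2=o(1)$. The chain rule gives

$$I(Z;X+Z\rho)\le H(A)+\eta H(Z\mid A=1)\le H(A)+\eta\log\big(e(1+t/\eta)\big)=o(1).$$

In the NO case, Lemmas 3.1(c) and 3.3(a) show that the copy's bundles determine $Z\bmod2$ with error probability $o(1)$. So does the tag's bundle. By Fano's inequality, $I_t\ge H(Z\bmod2)-o(1)$. Finally, $\Pr(Z\text{ odd})=(1-e^{-2t})/2$ lies in $[0.3,0.5]$, so $I_t\ge1/2$. □

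Next we show that the clock contributes almost equally to the two log-likelihoods.

**Lemma 4.2.** *There is a function $\Xi$ of the clock, common to both models, such that in each model*

$$\mathbb E\,\Big|\log\frac1{P(R)}-\mathbf 1_{\rm good}\big(KH(\pi_\tau)+\Xi\big)\Big|\le\sqrt K\,n^{c_0}.$$

*The constant $c_0$ does not depend on $a$.*

*Proof.* Let $Y$ list the blocks drawn through time $\tau$ and the number of new elements retained in each draw, before truncation. Goodness is determined by $(Y,\tau)$. Set $\Sigma=(Y,\tau)$ if the clock is good, and let $\Sigma$ be a fixed symbol otherwise.

Let $W$ count the non-clock draws before $\tau$. Given goodness, $Y$, and $W$, the output is independent of $\tau$. Thus

$$I(R;\Sigma)\le1+H(Y,W\mid\text{good})=O(n^2\log^2n).$$

The variable $\log(P(R\mid\Sigma)/P(R))$ has mean $I(R;\Sigma)$. Its negative part has mean at most one, because $\max(\log x,0)\le x$. Its absolute value therefore has mean at most $I(R;\Sigma)+2$. So it suffices to prove the lemma with $P(R\mid\Sigma)$ in place of $P(R)$.

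There are at most $N^r$ outputs. Bad clocks therefore contribute at most $2^{1-C^2}r\log N=o(1)$.

Fix a good value of $\Sigma$. By Lemma 3.2, the contents $R_1,\ldots,R_K$ of the copies, including their tags, are independent with law $\pi_\tau$. Write $s=\sum_i|R_i|$. Given these contents, the clock part is uniform among sets with the prescribed number of elements in each block. The last block has $y-s$ elements, where $y$ and the other block sizes are determined by $Y$. Hence

$$\log\frac1{P(R\mid\Sigma)}=\sum_{i=1}^K\log\frac1{\pi_\tau(R_i)}+\log\binom{F'}{y-s}+\xi(Y),$$

with the same function $\xi$ in both models.

Put $u_1=u/K$. This is polynomial in $n$, with exponent independent of $a$. Each term in the sum has variance $O(u_1^2)$, since $\pi_\tau$ has at most $2^{u_1}$ outcomes. The sum therefore differs from $KH(\pi_\tau)$ by $O(u_1\sqrt K)$ in expectation.

Similarly, $s$ differs from $\bar s=\lfloor\mathbb E[s\mid\Sigma]\rfloor$ by $O(u_1\sqrt K)$ in expectation. The value $\bar s$ is the same in both models. By (2), $y-s'\in[0,F']$ for every $s'\in[0,u]$, and consecutive values of $\log\binom{F'}{\cdot}$ differ by at most $\log F'=O(\log n)$. Taking $\Xi=\xi(Y)+\log\binom{F'}{y-\bar s}$ completes the proof. □

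**Theorem 4.3.** *Fix a rational $p\in(0,1)$ and $\varepsilon>0$. Suppose that a randomized polynomial-time algorithm does either of the following for all histories and all $r$, with uniform weights:*

*(i) Given $R\sim P$, it estimates $\log P(R)$ within $r^{1-\varepsilon}$, with probability at least $0.9$ over $R$ and its own coins.*

*(ii) It estimates $\mathbb E\log P(R)$ within $r^{1-\varepsilon}$, with probability at least $0.9$.*

*Then $\mathrm{GapSVP}_{n^2}$ has a randomized polynomial-time algorithm. An estimator running in time $2^{r^{o(1)}}\operatorname{poly}(N)$ would give a lattice algorithm running in time $2^{n^{o(1)}}$.*

*Proof.* We have $K\le r\le Kn^{c_1}$, with $c_1$ independent of $a$. Choose $a$ so large that both $r^{1-\varepsilon}$ and $\sqrt K\,n^{c_0}$ are $o(K)$.

For (i), sample outputs $R^{\rm tied}$ and $R^{\rm free}$ using a common clock. This can be done in discrete time by merging the clock draws and the two streams of generator draws in proportion to their rates. By Lemmas 3.2 and 4.2, with probability $1-o(1)$, the time $\tau$ is typical and

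$$\log P^{\rm tied}(R^{\rm tied})-\log P^{\rm free}(R^{\rm free})=KI_\tau+o(K).$$

For (ii), the difference of the expectations is $K\,\mathbb E[\mathbf 1_{\rm good}I_\tau]+o(K)$. Atypical times contribute $O(K\log n/n)=o(K)$.

In either case, subtract the algorithm's two estimates. By Lemma 4.1, with probability at least $0.8-o(1)$, the result is $o(K)$ for the right $\iota$ in a YES instance. With the same probability, it is at least $K/2-o(K)$ for any given $\iota$ in a NO instance.

For each $\iota$, take the median of $n$ trials. Answer NO exactly when every median exceeds $K/4$. Both running-time claims follow because $N$ and $r$ are polynomial in $n$. □

## 5 HARDNESS OF LEARNING RECENCY WEIGHTS

### 5.1 Two memory windows

A learner may request any polynomial number of samples, so we now need two laws that are superpolynomially close in the YES case.

Take $K=k$ copies and a single tag $\theta$. For $A\subseteq[k]$, define

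$$g_A=\theta+\sum_{i\in A}\rho_i.$$

The *even* model gives rate $h2^{1-k}$ to each $g_A$ with $|A|$ even. The *odd* model does the same for odd $|A|$. Their lists use the same groups and have the same length $L$.

Our history is the odd list followed by the even list. Then $P_L$ is the output law of the even model. The law $P_{2L}$ comes from averaging the two models. The clock and gadget rates are unchanged, and every $g_A$ has rate $h2^{-k}$.

**Lemma 5.1.** *In a YES instance, for some $\iota$, we have $d_{\rm TV}(P_L,P_{2L})\le2^{-\Omega(k\log\log n)}$.*

*Proof.* Use a common clock and condition on any good outcome of it. Let $\mu$ be the law at time $\tau$ of the counts contributed by the $k$ gadgets. It is a product over the copies.

Let $\sigma_i$ shift a measure by $\rho_i$, and let $\sigma_0$ shift it by $\theta$. One extra draw acts in the two models through the operators

$$T=2^{1-k}\sigma_0\sum_{|A|\text{ even}}\prod_{i\in A}\sigma_i,\qquad T'=2^{-k}\sigma_0\sum_A\prod_{i\in A}\sigma_i.$$

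Their difference is $2^{-k}\sigma_0\prod_{i=1}^k(1-\sigma_i)$. The $\ell_1$ norm is multiplicative over products of signed measures. Lemma 3.1(b) therefore gives $\|(T-T')\mu\|_1\le(\delta/2)^k$.

Since $T$ and $T'$ are commuting contractions, $\|(T^j-T'^j)\mu\|_1\le j(\delta/2)^k$. In both models, the number of extra draws is Poisson with mean $h\tau\le hn$. Given the clock, the output is the same random function of the count vector in both models. Hence

$$d_{\rm TV}(P_L,P_{2L})\le hn(\delta/2)^k+2^{1-kC}.$$

Now use $hn\le4^k$ and $\log(1/\delta)=\Omega(\log\log n)$. □

**Lemma 5.2.** *In a NO instance, for every $\iota$, there is a family $\mathcal O$ of outputs with $P_L(\mathcal O)=o(1)$ and $P_{2L}(\mathcal O)=1/2-o(1)$. Given any rational weights $\widehat w$ on the history, $P_{\widehat w}(\mathcal O)$ can be estimated within $0.01$, with probability $1-o(1)$, in time polynomial in $N$ and the length of $\widehat w$.*

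*Proof.* Call a nonnegative integer combination of generators *odd* if $\sum_A|A|\nu_{g_A}$ is odd. Let $\mathcal O$ consist of the legible outputs whose reading is guarded in every copy and equals some odd combination.

For a vector guarded in every copy, Lemma 3.1(c) determines $\sum_{A\ni i}\nu_{g_A}\bmod2$ for each $i$. Summing over $i$ shows that all representations of the vector have the same parity.

Suppose that the coins are regular. By Lemma 3.3(b), under any weights, a run outputs a member of $\mathcal O$ exactly when:

1. it stops within $CN+1$ draws with a legible output;
2. the sum of the generators drawn is guarded in every copy; and
3. the combination actually drawn is odd.

A simulator sees the draws and can check all three conditions. Repeated simulation proves the last claim.

Under $P_L$, condition 3 never holds. Under $P_{2L}$, conditions 1 and 2 hold with probability $1-o(1)$, by Lemmas 3.2 and 3.3 and a union bound over $k\le n$ copies. Given a good clock, the number of draws of generators $g_A$ with odd $|A|$ is Poisson with mean $h\tau/2\to\infty$. So condition 3 has probability $1/2-o(1)$. □

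A *weight learner* receives a history, $r$, and independent samples from the model. With probability at least $2/3$, it outputs recency weights whose law is within total variation distance $1/5$ of the source.

**Theorem 5.3.** *Fix a rational $p\in(0,1)$. Suppose that there is a randomized polynomial-time algorithm for window selection, or a polynomial-time weight learner that succeeds whenever the true weights are uniform on a window of recent sets. Then $\mathrm{GapSVP}_{n^2}$ has a randomized polynomial-time algorithm.*

*Moreover, there is a constant $c$ with the following property. If either algorithm is guaranteed to work only when $r$ and all set sizes are at most $(\log N)^c$, then $\mathrm{GapSVP}_{n^2}$ has a randomized $2^{O(\sqrt n)}$-time algorithm.*

*Proof.* For each $\iota$, build the history above. Choose one of the two windows by a fair coin, and supply the algorithm with samples from it. Stop the algorithm if it exceeds its time bound. If it is a learner, apply the simulation of Lemma 5.2 to its output, and guess $2L$ when the estimate exceeds $1/4$.

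In a NO instance, Lemma 5.2 shows that the promise of window selection holds. It also shows that successful learned weights give $\mathcal O$ probability at most $1/5+o(1)$ or at least $3/10-o(1)$, according to the window. So, for every $\iota$, the guess is correct with probability at least $2/3-o(1)$.

In a YES instance, take the index from Lemma 5.1. The algorithm sees at most $\operatorname{poly}(N)=2^{O(k)}$ samples. Their joint laws under the two windows are at distance $o(1)$. The guess is therefore correct with probability at most $1/2+o(1)$.

Run $n$ trials for each $\iota$, and answer NO exactly when every success frequency exceeds $0.58$. This takes time $2^{O(k)}$.

The choice $k=C$ proves the first claim. For the second, choose $k=\lceil\sqrt n\rceil$. Then $N\ge2^{\sqrt n}$, while $r$ and all set sizes are polynomial in $n$. □

### 5.2 Histories generated by the model

In [3], a dataset consists of whole sequences. A *schedule* supplies the novel elements and the number of repeats at each step, and the model generates all repeats. Choosing between two weight vectors remains hard in this setting, provided that we allow non-monotone weights.

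**Proposition 5.4.** *For the history of Section 5.1, one can construct a schedule and two weight vectors in time $\operatorname{poly}(N)$ with the following property. Up to total variation error $2^{-N}$, they generate the same fixed sequence, followed by one set with law $P_L$ or $P_{2L}$, respectively. All sets have size at most $r$.*

*Proof.* Let the groups be $\Gamma_1,\ldots,\Gamma_m$, and let the desired history be $S_1,\ldots,S_{2L}$. Introduce $\Gamma_i$ as a wholly novel set at time $i$. At time $t_j=jm+1$, request $|S_j|$ repeats and no novel elements. At the final time $t_*=2t_{2L}$, request $r$ repeats. At every other time, introduce one novel element and request no repeats.

Put $Q=4^N$. Give lag $t_j-i$ weight $Q^j$ whenever $\Gamma_i\subseteq S_j$. These lags lie in $((j-1)m,jm]$, so they are unavailable at earlier repeat steps. Give lag $t_*-t_j$ weight $Q^{2L+1}$ for each $j$ in the chosen window. These lags exceed $2Lm$, so they matter only at $t_*$. All other weights are zero.

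At any repeat step, a draw uses a lag intended for an earlier step with probability at most $2m/Q$. If such draws are excluded, step $t_j$ produces exactly $S_j$, and the final step has the required law. That process makes $\operatorname{poly}(N)$ draws in expectation. A union bound gives total error $\operatorname{poly}(N)/Q\le2^{-N}$. □

The reduction for window selection thus applies unchanged to datasets of independent, fully model-generated sequences.

## 6 RELATED WORK

The CRU model, its ordered-partition likelihood, and its fitting procedure are due to Benson, Kumar, and Tomkins [3]. The model extends single-item copying [1], whose long-run behavior was studied further in [5]. We know of no published computational lower bound for it.

Unions of randomly thinned sets also arise in noisy-OR networks. Theorem 2.1 adapts the inclusion–exclusion idea of Heckerman's Quickscore [14] to the CRU stopping rule. Classical hardness results for Bayesian networks [6, 7] concern worst-case queries. Kearns et al. [16] prove that exact evaluation is #P-hard for distributions generated by OR gates. These results do not exclude coarse approximation on a model's own samples, which Theorem 4.3 addresses. Efficient noisy-OR learners are known under structural or randomness assumptions [2, 13].

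Comparing the entropies of general samplers is complete for statistical zero knowledge [12]. The closest result to Theorem 4.3 is that of Dvir et al. [8], who obtain cryptographic hardness of entropy approximation for cubic maps over $\mathbb F_2$. Their samplers can add and multiply, whereas ours can only take a union of identically distributed draws. Bruna et al. [4] derive hardness of learning Gaussian mixtures from lattice problems, through a quantum reduction.

We borrow several ideas. Hiding a short lattice displacement in noise comes from Goldreich and Goldwasser [10]. Guessing an odd coefficient of a shortest vector comes from Goldreich et al. [11]. Lemma 5.1 is a Poisson version of the XOR lemma of Sahai and Vadhan [17], and amplifying an entropy gap by repetition is standard [12]. Our contribution is to carry out these operations with unions, one retention probability, flat weights, and a fixed output size. Recent algorithms for the shortest vector problem still take exponential time [9, 15], and we know of no $2^{O(\sqrt n)}$-time algorithm for $\mathrm{GapSVP}_{n^2}$.

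## 7 DISCUSSION

Exact likelihood evaluation for the CRU model extends in polynomial time to logarithmic set sizes. Under worst-case lattice hardness, it cannot extend to arbitrary sizes, even with a nearly trivial accuracy requirement and data that follow the model exactly. Under the stronger $2^{O(\sqrt n)}$ assumption, choosing between two memory lengths becomes intractable somewhere between set sizes $\log N$ and $(\log N)^c$.

Our histories are engineered, and the lower bounds say nothing against the experiments of [3] on sets of size at most five. They show that a general guarantee for large sets needs an assumption about how earlier sets overlap. We leave open which such assumptions suffice, the smallest possible exponent $c$, and whether weights can always be learned in quasi-polynomial time.
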